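\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\I}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\gex}{g_{\mathrm{exact}}}
\newcommand{\gap}{g_{\mathrm{approx}}}
\newcommand{\gtr}{g_{\mathrm{true}}}
\newcommand{\supn}[1]{\|#1\|_\infty}

\title{Stable and Near-Optimal Lanczos Gradient Approximation\\ without Reorthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient of a quadratic form $u^\top f(A(\theta))u$ can be approximated from one forward Lanczos run by holding the basis fixed. Singh, Barros, and Li bound the distance from this projected gradient to the derivative of Lanczos quadrature by a basis-sensitivity factor times the best degree-$(m-1)$ approximation error of $f'$. Their theorem needs exact arithmetic, and they leave finite precision open. We prove that without reorthogonalization, for unit $u$ and every $f\in C^1$, the projected matrix gradient lies within $8\cD_{m-1}(f)$ of the true one, plus an explicit rounding term. Here $\cD_{m-1}(f)$ is the largest best-approximation error of the divided differences $f[\cdot,y]$. It never exceeds that of $f'$, and for the logarithm it is smaller by a factor of order $m$. The bound has no sensitivity factor and allows complete loss of orthogonality. Its leading term is optimal up to an absolute constant and one matrix--vector product: every deterministic method using $m-1$ exact products has worst-case error at least $\cD_{m-1}(f)/3$. We also sharpen the original discrepancy bound and extend it to finite precision.
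\end{abstract}

\section{Introduction}

Gaussian-process training, network sensitivity analysis, and Hamiltonian learning all require parameter gradients of
\[
 \phi(\theta;u)=u^\top f(A(\theta))u
\]
for a large symmetric matrix $A(\theta)$. The value is usually estimated from the basis $V$ and tridiagonal matrix $T$ of an $m$-step Lanczos run \cite{golub}. To obtain a gradient, one can differentiate the whole iteration \cite{kramer}. A cheaper option is to compute the sensitivity $G$ of the small problem and lift it to $VGV^\top$ \cite{kressner,kandolf}.

Singh, Barros, and Li \cite{singh} develop the second option into a matrix-free gradient method. In their experiments it stays accurate without reorthogonalization, even when differentiated Lanczos fails. Their main theorem does not cover this regime. It assumes exact arithmetic, compares the method only with the derivative of the Lanczos estimate, and involves the derivative of the basis. They list the finite-precision analysis as an open problem.

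The difficulty is that the computed basis can have $\|V\|_2^2$ of order $m$. Standard stability arguments \cite{druskin,musco} multiply the approximation error by $\|V\|_2$, and the basis appears twice in $VGV^\top$. We show that this amplification does not occur.

This paper makes the following contributions.
\begin{itemize}
\item We bound the error of the unreorthogonalized projected gradient by $8\cD_{m-1}(f)$ plus a rounding term (Theorem~\ref{thm:main}). No basis sensitivity, spectral gap, or distance from breakdown enters. For smooth $f$, the rounding term does not grow with the depth.
\item We prove a matching lower bound on the leading term, for every $f\in C^1$ and all deterministic matrix--vector algorithms (Theorem~\ref{thm:lower}).
\item We strengthen the discrepancy bound of \cite[Theorem~2]{singh}. In exact arithmetic we reduce its approximation factor. In finite precision we give a version in which the basis sensitivity multiplies an approximation error of degree $2m-2$ rather than $m-1$ (Theorem~\ref{thm:disc}).
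\item As a first step, we show that the finite-precision Lanczos approximation of $h(A)u$, for $h\in C^1$, keeps the exact-arithmetic constant $2$ in front of the best-approximation error (Theorem~\ref{thm:action}). The corresponding factor in \cite{musco} is $7m$.
\end{itemize}

\section{Problem setup and model assumptions}

\subsection{Problem setup}

Let $A=A(\theta)\in\R^{n\times n}$ be symmetric and continuously differentiable in a scalar parameter, with derivative $E=\partial_\theta A$ and spectrum in $\I=[a,b]$. Put $d=(b-a)/2>0$ and let $f\in C^1(\I)$. All gradients below scale with $\|u\|^2$, so we take $\|u\|=1$.

Write
\begin{equation}\label{eq:dd}
 f[x,y]=\int_0^1 f'\bigl(y+\tau(x-y)\bigr)\,d\tau
\end{equation}
for the divided difference. If $B$ is symmetric with orthonormal eigenpairs $(\lambda_i,q_i)$, the Fr\'echet derivative is $L_f(B,M)=\sum_{i,j}f[\lambda_i,\lambda_j]\,q_iq_i^\top Mq_jq_j^\top$. In particular,
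\begin{equation}\label{eq:frob}
 \|L_f(B,M)\|_F\le\supn{f'}\|M\|_F ,
\end{equation}
where $\supn{\cdot}$ denotes the maximum over $\I$. The true and projected matrix gradients are
\[
 \Gamma=L_f(A,uu^\top),\qquad
 \widehat\Gamma=VGV^\top,\qquad G=L_f(T,e_1e_1^\top).
\]
They give the parameter derivatives $\gtr=\partial_\theta\phi=\tr(\Gamma E)$ and $\gap=\tr(\widehat\Gamma E)$.

With $\Pi_k$ the polynomials of degree at most $k$, set
\[
 \cE_k(h)=\min_{p\in\Pi_k}\supn{h-p},\qquad
 \cD_k(f)=\max_{y\in\I}\ \cE_k\bigl(f[\cdot,y]\bigr).
\]
We write $\cD_k(f;\I)$ when the interval needs to be named. The seminorm $\cD_k$ vanishes on $\Pi_{k+1}$ and is at most $\supn{f'}$. Hence
\[
 \cD_k(f)\le\cE_k(f').
\]
Finally, $\omega(\ell)=\max\{|f'(x)-f'(y)|:x,y\in\I,\ |x-y|\le\ell\}$ is the modulus of continuity of $f'$.

\subsection{Finite-precision model}

Let $V=[v_1,\dots,v_m]$ have unit columns with $v_1=u$. Let $T$ be symmetric tridiagonal with off-diagonal entries $\beta_1,\dots,\beta_{m-1}$ and spectrum in $\I$. For $\delta>0$, we call $(V,T)$ a \emph{$\delta$-accurate run} if, for some $r\in\R^n$ and $F\in\R^{n\times m}$,
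\begin{gather}
 AV=VT+re_m^\top+F,\qquad \|Fe_j\|\le\delta\quad(j\le m),\label{eq:rec}\\
 |\beta_jv_j^\top v_{j+1}|\le\delta\quad(j<m),\qquad |v_m^\top r|\le\delta .\label{eq:loc}
\end{gather}
These conditions are local. The columns of $V$ may be linearly dependent, the $\beta_j$ may be arbitrarily small, and $m$ may exceed $n$. An exact run is $\delta$-accurate for every $\delta>0$. Section~\ref{sec:practical} shows that a floating-point run fits the model after its columns are rescaled.

\section{Background}

\subsection{Lanczos approximation in finite precision}

Paige \cite{paige76,paige80} proved that the vectors $\tilde v_j$ and coefficients $\alpha_j,\beta_j$ computed by the standard three-term recurrence satisfy, for $j\le m$ and with $\beta_0=0$,
\begin{equation}\label{eq:paige}
\begin{gathered}
 \|A\tilde v_j-\beta_{j-1}\tilde v_{j-1}-\alpha_j\tilde v_j-\beta_j\tilde v_{j+1}\|\le\varepsilon\|A\|_2,\qquad
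 |\beta_j\tilde v_j^\top\tilde v_{j+1}|\le\varepsilon\|A\|_2,\\
 \bigl|\|\tilde v_j\|-1\bigr|\le\varepsilon,\qquad
 \sigma(T)\subset[\lambda_{\min}(A)-\rho,\ \lambda_{\max}(A)+\rho],\qquad
 \rho=m^{5/2}\varepsilon\|A\|_2 .
\end{gathered}
\end{equation}
For an explicitly stored matrix, $\varepsilon$ is at most $O(n^{3/2})$ times the unit roundoff. The result assumes that $m\varepsilon$ is below an absolute constant and that no overflow or underflow occurs. The initial normalization also gives $\|\tilde v_1-u\|\le\varepsilon$, which we regard as part of \eqref{eq:paige}.

In exact arithmetic, $\|h(A)u-Vh(T)e_1\|\le2\cE_{m-1}(h)$. Druskin and Knizhnerman \cite{druskin} showed that polynomial bounds survive rounding. Musco, Musco, and Sidford \cite[Theorem~1]{musco} obtained $7m\,\cE_{m-1}(h)$ plus a rounding term for bounded $h$. The backward analyses of Greenbaum \cite{greenbaum89}, Paige \cite{paige10}, and Chen \cite{chen26} realize the computed $T$ through an exact run on a larger matrix. The basis of that run is not $V$, so its error bounds do not transfer directly to $VGV^\top$.

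\subsection{Error bounds for projected gradients}

Let $V_*,T_*,G_*,r_*$ come from an exact run with no breakdown before step $m$. Put
\[
 \gex=\partial_\theta\bigl(e_1^\top f(T_*)e_1\bigr),\qquad
 g_*=\tr(V_*G_*V_*^\top E),\qquad
 \xi_m=(\partial_\theta V_*)^\top r_* .
\]
The main result of Singh, Barros, and Li \cite[Theorem~2]{singh} is
\begin{equation}\label{eq:source}
 \gex-g_*=2e_m^\top G_*\xi_m,\qquad
 |\gex-g_*|\le2\|\xi_m\|\,\cE_{m-1}(f').
\end{equation}

The matrix $V_*G_*V_*^\top$ was introduced by Kressner \cite{kressner} and by Kandolf et al.\ \cite{kandolf}. For analytic $f$, Kressner bounds its Frobenius distance from $\Gamma$ by twice the best uniform error in approximating $f[x,y]$ by polynomials of degree at most $m-1$ in each variable. That error lies between $\cD_{m-1}(f)$ and $\cE_{m-1}(f')$. Both his bound and \eqref{eq:source} rely on an orthonormal basis.

\section{Gradient approximation in finite precision}\label{sec:results}

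We state the results here and prove them in Appendix~\ref{app}.

\subsection{Matrix-function actions}

We begin with the approximation of a single vector.

\begin{theorem}[No amplification of the approximation error]\label{thm:action}
For every $\delta$-accurate run and every $h\in C^1(\I)$,
\[
 \|h(A)u-Vh(T)e_1\|\le2\,\cE_{m-1}(h)+280\,m^{7/2}\delta\,\supn{h'} .
\]
\end{theorem}

The proof expresses the squared error through one auxiliary vector $Z\in\R^m$. Although $V$ may be far from an isometry, we show that it stretches this particular vector by only a rounding-sized amount. This suffices to recover the constant $2$. The argument also applies to vector-valued $h$, so it can be used once in each variable of $f[x,y]$.

\subsection{Error relative to the true gradient}

\begin{theorem}[Finite-precision gradient error]\label{thm:main}
For every $\delta$-accurate run and every $f\in C^1(\I)$,
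\begin{equation}\label{eq:mainA}
 \|\widehat\Gamma-\Gamma\|_F\le8\,\cD_{m-1}(f)+600\,m\,\omega(m^{5/2}\delta).
\end{equation}
If $f\in C^2(\I)$ and $m\ge2$, then also
\begin{equation}\label{eq:mainB}
 \|\widehat\Gamma-\Gamma\|_F\le8\,\cD_{m-1}(f)+m\delta\supn{f''}+600\,m^{7/2}\delta\,\cE_{m-2}(f'').
\end{equation}
If $f$ has Chebyshev coefficients $\gamma_j$ on $\I$ and the series below converges, then also
\begin{equation}\label{eq:mainC}
 \|\widehat\Gamma-\Gamma\|_F\le8\,\cD_{m-1}(f)+\frac{200\,\delta}{d^2}\sum_{j\ge2}j^{15/2}|\gamma_j| .
\end{equation}
\end{theorem}

Let $B_m$ be the smallest of the applicable right-hand sides. Then $|\gap-\gtr|\le B_m\|E\|_F$ for every parameter direction. The rounding term in \eqref{eq:mainC} is independent of $m$. Thus the guarantee does not deteriorate when the iteration continues past convergence, as long as the Ritz values stay in $\I$. This agrees with the behavior reported in \cite[Figure~1]{singh}.

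The next theorem shows that $\cD_k(f)$ measures the difficulty of the problem itself.

\begin{theorem}[Lower bound for matrix--vector algorithms]\label{thm:lower}
Let $f\in C^1(\I)$, $k\ge0$, and $n\ge2k+5$. Consider a deterministic algorithm that knows $u$ and $f$, makes $k$ adaptively chosen exact products with $A$, and returns a matrix $\widetilde\Gamma$. There is a symmetric $A\in\R^{n\times n}$ with spectrum in $\I$ for which
\[
 \|\widetilde\Gamma-\Gamma\|_F\ge\frac{\cD_k(f)}{2\sqrt2}.
\]
\end{theorem}

Apart from the rounding term, $m$ unreorthogonalized steps therefore come within a factor $16\sqrt2<23$ of the best worst-case error attainable with $m-1$ exact products. This holds separately for each function and each depth.

\subsection{Discrepancy from the differentiated iteration}

We now return to the quantity bounded in \eqref{eq:source}.

\begin{theorem}[Sharpened discrepancy bounds]\label{thm:disc}
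Let $f\in C^1(\I)$ and $m\ge2$, and assume that the exact run does not break down before step $m$. In exact arithmetic,
\begin{equation}\label{eq:discA}
 |\gex-g_*|\le2\|\xi_m\|\inf_{p\in\Pi_m}\cD_{m-2}(f-p)\le2\|\xi_m\|\,\cE_{m-1}(f').
\end{equation}
If $\gap$ is formed from any $\delta$-accurate run, then
\begin{equation}\label{eq:discB}
 |\gex-\gap|\le B_m\|E\|_F+2\bigl(\|\xi_m\|+\|E\|_F\bigr)\,\cE_{2m-2}(f').
\end{equation}
\end{theorem}

The last term in \eqref{eq:discB} bounds $|\gex-\gtr|$. The basis sensitivity thus enters only through the error of the differentiated iteration.

For $f=\log$, let $\kappa=b/a$ and $\varrho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. Appendix~\ref{app:log} shows that, for $k\ge1$,
\begin{equation}\label{eq:log}
 \cD_k(f)\le\frac{\sqrt\kappa}{k}\,\cE_k(f'),\qquad \cE_k(f')=\varrho^{-k}\cE_0(f').
\end{equation}
For $m\ge3$, the first bound in \eqref{eq:discA} is therefore at most $\varrho\sqrt\kappa/(m-2)$ times the bound in \eqref{eq:source}. In \eqref{eq:discB}, the coefficient of $\|\xi_m\|$ is smaller than in \eqref{eq:source} by the factor $\varrho^{m-1}$.

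\subsection{Practical consequences}\label{sec:practical}

\paragraph{Floating-point runs.}
Computed Lanczos vectors are only approximately normalized, and computed Ritz values can leave the spectral interval. Both effects are absorbed by the rounding term.

\begin{corollary}[Floating-point Lanczos]\label{cor:fp}
Assume \eqref{eq:paige} with $m^{5/2}\varepsilon\le1/2$, and let $\widetilde V=[\tilde v_1,\dots,\tilde v_m]$. Let $\I_0\supset\sigma(A)$ be a compact interval of positive length, let $\I$ extend it by $\rho$ on each side, and let $f\in C^1(\I)$. Then the bounds of Theorem~\ref{thm:main} hold for $\widetilde VG\widetilde V^\top$ with $\delta=18\varepsilon\|A\|_2$ and an added term $7m\varepsilon\supn{f'}$. In \eqref{eq:mainC}, the added term may instead be taken as $7\varepsilon d^{-1}\sum_jj^3|\gamma_j|$. Moreover, for an absolute constant $C$,
\[
 \|\widetilde VG\widetilde V^\top-\Gamma\|_F
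 \le8\,\cD_{m-1}(f;\I_0)+Cm\bigl(\omega(\rho)+\varepsilon\supn{f'}\bigr).
\]
\end{corollary}

The corollary applies to the stored-basis method of \cite{singh}. It also applies to their replay method whenever the replay reproduces the computed vectors.

\paragraph{Directions of high rank.}
When $\|E\|_F$ grows with $n$, the following form avoids a dependence on the dimension.

\begin{corollary}[Spectral-norm directions]\label{cor:op}
For every $\delta$-accurate run and every $f\in C^1(\I)$,
\[
 |\gap-\gtr|\le\|E\|_2\Bigl(\sqrt{2m}\,B_m+\sum_{j\ge0}\sqrt{2^jm}\ \cD_{2^jm-1}(f)\Bigr).
\]
\end{corollary}

\section{Limitations and future work}

We have treated real symmetric matrices and the rounding errors of the Lanczos recurrence. The evaluation of $G$ and the final contractions are taken to be exact. An error in $G$ is amplified by at most $\|V\|_2^2\le m$ in the Frobenius norm, so divided differences at clustered Ritz values should be computed by a stable formula. Our optimality claim concerns the approximation term only, and the powers in the rounding terms are probably not sharp. The lower bound is a worst-case statement over an interval, for deterministic algorithms that return the matrix gradient. Randomized algorithms may be accessible through the techniques of \cite{derezinski}. We do not analyze rounding errors in adjoint Lanczos recurrences.

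\appendix

\section{Proofs for Section~\ref{sec:results}}\label{app}

Fix a $\delta$-accurate run. Write $V^\top V=I+R+R^\top$ with $R$ strictly upper triangular, and put $t=V^\top r$. Then $Re_1=0$ and $R^\top e_m=0$. Since $V$ has unit columns,
\[
 \|V\|_2\le\sqrt m,\qquad \|R\|_2\le m,\qquad \|I+R\|_2\le m .
\]
Also $\|F\|_F\le\sqrt m\,\delta$.

We work with vector-valued functions $h:\I\to\R^s$, for arbitrary $s$, and set $\supn h=\max_{x\in\I}\|h(x)\|$. Let $X_A(h)$ and $X_T(h)$ be the matrices whose $l$th columns are $h_l(A)u$ and $h_l(T)e_1$. Expanding in eigenvectors gives
\begin{equation}\label{eq:X}
 \|X_A(h)\|_F\le\supn h,\qquad \|X_T(h)\|_F\le\supn h .
\end{equation}
Define the approximation error and an auxiliary quantity by
\begin{align}
 Y(h)&=X_A(h)-VX_T(h),\notag\\
 Z(h)&=V^\top X_A(h)-(I+R^\top)X_T(h)=V^\top Y(h)+RX_T(h).\label{eq:Z}
\end{align}
Paige's augmented process \cite{paige10} suggested this choice of $Z$, although we do not use his augmentation in the proof.

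\subsection{Commutator and resolvent estimates}

The first lemma is due to Paige \cite{paige76}; see also \cite[Section~3.2]{chen26}. We include a proof to fix the constant.

\begin{lemma}[Gram commutator]\label{lem:comm}
The matrix $\Delta=TR-RT-te_m^\top$ satisfies $\|\Delta\|_F\le2m\delta$.
\end{lemma}

\begin{proof}
Since $T$ is tridiagonal, $\Delta$ is upper triangular. By \eqref{eq:rec}, $V^\top AV=V^\top VT+te_m^\top+V^\top F$. Equating this matrix with its transpose gives
\[
 \Delta-\Delta^\top=V^\top F-F^\top V .
\]
Hence the entries of $\Delta$ above the diagonal have modulus at most $2\delta$. The diagonal entries are $\Delta_{jj}=\pi_{j-1}-\pi_j$, where $\pi_0=0$, $\pi_j=\beta_jv_j^\top v_{j+1}$ for $0<j<m$, and $\pi_m=v_m^\top r$. By \eqref{eq:loc} these also have modulus at most $2\delta$.
\end{proof}

Write $S_A=(zI-A)^{-1}$ and $S_T=(zI-T)^{-1}$. Let $\Phi(z)$ be a vector of real rational functions that vanish at infinity and have all poles in $\I$. For a vector-valued polynomial $h$, set
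\[
 \langle\Phi,h\rangle=\frac1{2\pi\mathrm i}\oint\Phi(z)h(z)^\top dz,
\]
with a contour enclosing $\I$. Let $|\Phi|_k$ be the least constant such that
\[
 \|\langle\Phi,h\rangle\|_F\le|\Phi|_k\,\supn{h^{(k)}}
\]
for all such $h$, and let it be infinite if no constant exists. Clearly $|M\Phi|_k\le\|M\|_2|\Phi|_k$ for a constant matrix $M$. Since $\langle S_Au,h\rangle=X_A(h)$ and $\langle S_Te_1,h\rangle=X_T(h)$, \eqref{eq:X} says that $|S_Au|_0\le1$ and $|S_Te_1|_0\le1$.

\begin{lemma}[Multiplication by a resolvent]\label{lem:res}
Let $|\Phi|_k<\infty$, let $B\in\{A,T\}$, and let $M$ be a constant matrix of compatible size. Then
\[
 |S_BM\Phi|_{k+1}\le\frac{\|M\|_F}{k+1}|\Phi|_k,\qquad
 |\tr(S_TM)\,\Phi|_{k+1}\le\frac{\sqrt m\,\|M\|_F}{k+1}|\Phi|_k .
\]
\end{lemma}

\begin{proof}
Let $(\lambda_i,q_i)$ be orthonormal eigenpairs of $B$. The function $\Phi(z)/(z-\lambda_i)$ is $O(z^{-2})$, so its contour integral vanishes. Therefore
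\[
 W_i:=\Bigl\langle\frac{\Phi}{z-\lambda_i},h\Bigr\rangle=\langle\Phi,h[\cdot,\lambda_i]\rangle .
\]
Differentiating \eqref{eq:dd} $k$ times gives $\|W_i\|_F\le|\Phi|_k\supn{h^{(k+1)}}/(k+1)$. The first claim follows from
\[
 \|\langle S_BM\Phi,h\rangle\|_F^2=\sum_i\|q_i^\top MW_i\|^2\le\|M\|_F^2\max_i\|W_i\|_F^2 .
\]
For the second, take $B=T$. The pairing equals $\sum_i(q_i^\top Mq_i)W_i$, and $\sum_i|q_i^\top Mq_i|\le\sqrt m\,\|M\|_F$.
\end{proof}

The next lemma expresses the known stability of Lanczos on low-degree polynomials \cite{druskin,musco}. The resolvent form of the argument follows \cite{cgmm}.

\begin{lemma}[Polynomial near-exactness]\label{lem:poly}
If $p\in\Pi_{m-1}$, then $\|Y(p)\|\le\sqrt m\,\delta\supn{p'}$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec},
\[
 S_Au-VS_Te_1=(e_m^\top S_Te_1)\,S_Ar+S_AFS_Te_1 .
\]
Tridiagonality gives $e_m^\top S_Te_1=O(z^{-m})$. The first term is thus $O(z^{-m-1})$ and pairs to zero with $p$. Apply Lemma~\ref{lem:res} to the second term.
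\end{proof}

\subsection{Control of the loss of orthogonality}

\begin{lemma}[Near-annihilation]\label{lem:key}
For every $h\in C^1(\I;\R^s)$,
\[
 \|R^\top Z(h)\|_F\le18\,m^{5/2}\delta\,\supn{h'} .
\]
\end{lemma}

\begin{proof}
Define
\begin{align*}
 \zeta&=V^\top S_Au-(I+R^\top)S_Te_1,\\
 \chi&=S_TF^\top S_Au-S_T\Delta^\top S_Te_1,\\
 N&=S_T\Delta^\top-\tr(S_T\Delta^\top)\,I .
\end{align*}
Then $Z(h)=\langle\zeta,h\rangle$ for polynomial $h$.

\emph{An exact identity.} Transposing \eqref{eq:rec} and the definition of $\Delta$ gives
\begin{align}
 (zI-T)V^\top&=V^\top(zI-A)+e_mr^\top+F^\top,\notag\\
 (zI-T)R^\top&=R^\top(zI-T)+e_mt^\top+\Delta^\top.\label{eq:shift}
\end{align}
Also $V^\top u=V^\top Ve_1=(I+R^\top)e_1$. Hence
\[
 (zI-T)\zeta=\psi\,e_m+F^\top S_Au-\Delta^\top S_Te_1,
 \qquad \psi=r^\top S_Au-t^\top S_Te_1 .
\]
Here $\psi$ is a scalar function, and
\begin{equation}\label{eq:rankone}
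 \zeta-\chi=\psi\,S_Te_m .
\end{equation}
Multiply \eqref{eq:shift} by $S_T$ on both sides, apply the result to $e_m$, and use $R^\top e_m=0$. This gives
\[
 R^\top S_Te_m=(t^\top S_Te_m)\,S_Te_m+S_T\Delta^\top S_Te_m .
\]
Since $S_T$ commutes with $T$,
\[
 0=\tr\bigl(S_T(R^\top T-TR^\top)\bigr)=t^\top S_Te_m+\tr(S_T\Delta^\top).
\]
This trace relation is a resolvent form of Paige's loss-of-orthogonality identity \cite{paige80}. The last two displays show that $R^\top S_Te_m=NS_Te_m$. By \eqref{eq:rankone}, $R^\top(\zeta-\chi)=N(\zeta-\chi)$, that is,
\begin{equation}\label{eq:ident}
 R^\top\zeta=N\zeta+R^\top\chi-N\chi .
\end{equation}

\emph{Estimates.} We have $|\zeta|_0\le\sqrt m+m\le2m$. Lemmas~\ref{lem:comm} and~\ref{lem:res} give
\[
 |\chi|_1\le3m\delta,\qquad |N\Phi|_{k+1}\le\frac{4m^{3/2}\delta}{k+1}\,|\Phi|_k .
\]
Thus $|N\zeta|_1\le8m^{5/2}\delta$, $|R^\top\chi|_1\le3m^2\delta$, and $|N\chi|_2\le6m^{5/2}\delta^2$. By \eqref{eq:ident},
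\begin{equation}\label{eq:C2}
 \|R^\top Z(h)\|_F\le11m^{5/2}\delta\supn{h'}+6m^{5/2}\delta^2\supn{h''}
\end{equation}
for polynomial $h$. By density, \eqref{eq:C2} holds for all $h\in C^2(\I;\R^s)$.

\emph{Removing the second derivative.} Extend $h\in C^1$ to $\R$ by its tangent lines at the endpoints, and let $h_\delta(x)=(2\delta)^{-1}\int_{x-\delta}^{x+\delta}h$. Then $h_\delta\in C^2$ and
\[
 \supn{h_\delta'}\le\supn{h'},\qquad
 \supn{h_\delta''}\le\supn{h'}/\delta,\qquad
 \supn{h-h_\delta}\le\delta\supn{h'}/2 .
\]
By \eqref{eq:C2}, $\|R^\top Z(h_\delta)\|_F\le17m^{5/2}\delta\supn{h'}$. By \eqref{eq:X} and \eqref{eq:Z},
\[
 \|R^\top Z(h-h_\delta)\|_F\le2m^2\supn{h-h_\delta}\le m^2\delta\supn{h'} .
\]
Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}[Energy estimate]\label{lem:energy}
For every $h\in C^1(\I;\R^s)$,
\[
 \|Y(h)\|_F\le2\supn h+27\,m^{5/2}\delta\,\supn{h'} .
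\]
\end{lemma}

\begin{proof}
We drop the argument $h$ and write $\|\cdot\|$ and $(\cdot,\cdot)$ for the Frobenius norm and inner product. Put $M=\supn h$ and $\eta=18m^{5/2}\delta\supn{h'}$. We may assume $\|Y\|>2M$, so that $\|X_T\|\le\|Y\|/2$.

By Lemma~\ref{lem:key},
\[
 \|VZ\|^2=\|Z\|^2+2(R^\top Z,Z)\le(\|Z\|+\eta)^2 .
\]
The second expression in \eqref{eq:Z} then gives
\[
 \|Z\|^2=(VZ,Y)+(R^\top Z,X_T)\le\|Z\|\,\|Y\|+\tfrac32\eta\|Y\| .
\]
It follows that $\|Z\|\le\|Y\|+\frac32\eta$. This is immediate if $\|Z\|\le\|Y\|$, and otherwise follows on dividing by $\|Z\|$.

Now expand $\|X_A-VX_T\|^2$ and substitute $V^\top X_A=Z+(I+R^\top)X_T$. The terms containing $R$ cancel, leaving
\[
 \|Y\|^2=\|X_A\|^2-\|X_T\|^2-2(Z,X_T).
\]
Inserting the bound on $\|Z\|$ and using \eqref{eq:X}, we get
\[
 (\|Y\|-\|X_T\|)^2\le\|X_A\|^2+3\eta\|X_T\|\le\bigl(M+\tfrac32\eta\bigr)^2 .
\]
Hence $\|Y\|\le2M+\frac32\eta$.
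\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:action}]
Let $p\in\Pi_{m-1}$ be the best approximation to $h$. The inequalities of Jackson and Markov \cite{cheney} give
\[
 \cE_{m-1}(h)\le\frac{\pi d}{2m}\supn{h'},\qquad \supn{p''}\le\frac{m^2}{d}\supn{p'} .
\]
Put $\ell=d/m^2$. For $x\in\I$, choose $y\in\I$ with $|x-y|=\ell$. Then
\[
 |p'(x)|\le|p[x,y]|+\frac\ell2\supn{p''}
 \le\supn{h'}+\frac{2\cE_{m-1}(h)}{\ell}+\frac12\supn{p'} .
\]
Therefore $\supn{p'}\le(2+2\pi m)\supn{h'}\le9m\supn{h'}$. Applying Lemma~\ref{lem:energy} to $h-p$ and Lemma~\ref{lem:poly} to $p$ yields
\[
 \|Y(h)\|\le2\cE_{m-1}(h)+\bigl(270m^{7/2}+9m^{3/2}\bigr)\delta\supn{h'} .\qedhere
\]
\end{proof}

\subsection{From actions to gradients}

For the fixed run, write $\err(f)=\|\widehat\Gamma-\Gamma\|_F$. This is a seminorm in $f$.

\begin{lemma}[Iterated error representation]\label{lem:iter}
Define $H:\I\to\R^n$ by $H(y)=Y(f[\cdot,y])$. Then
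\[
 \Gamma-\widehat\Gamma=X_A(H)^\top+VX_T(H)=X_A(H)^\top+X_A(H)-Y(H).
\]
\end{lemma}

\begin{proof}
Let $u_k$ be the component of $u$ in the eigenspace of $A$ for $\lambda_k$. Let $w_i$ be the image under $V$ of the component of $e_1$ in the eigenspace of $T$ for $\vartheta_i$. Then
\begin{gather*}
 \Gamma=\sum_{k,l}f[\lambda_k,\lambda_l]u_ku_l^\top,\qquad
 \widehat\Gamma=\sum_{i,j}f[\vartheta_i,\vartheta_j]w_iw_j^\top,\\
 H(y)=\sum_lf[\lambda_l,y]u_l-\sum_jf[\vartheta_j,y]w_j .
\end{gather*}
With $K=\sum_{k,j}f[\lambda_k,\vartheta_j]u_kw_j^\top$, we obtain
\[
 X_A(H)=\sum_ku_kH(\lambda_k)^\top=\Gamma-K,\qquad
 VX_T(H)=\sum_iw_iH(\vartheta_i)^\top=K^\top-\widehat\Gamma .
\]
Since $\Gamma$ is symmetric, this proves the first equality. The second is the definition of $Y(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{A bound for $C^2$ functions.} If $f\in C^2(\I)$, both partial derivatives of $f[x,y]$ are continuous and bounded by $\supn{f''}/2$. Theorem~\ref{thm:action} gives
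\[
 \supn H\le2\cD_{m-1}(f)+140m^{7/2}\delta\supn{f''} .
\]
Also $H'(y)=Y(\partial_yf[\cdot,y])$, so \eqref{eq:X} gives $\supn{H'}\le\frac12(1+\sqrt m)\supn{f''}\le\sqrt m\supn{f''}$. By Lemmas~\ref{lem:iter} and~\ref{lem:energy},
\begin{equation}\label{eq:basic}
 \err(f)\le4\supn H+27m^{5/2}\delta\supn{H'}
 \le8\cD_{m-1}(f)+587m^{7/2}\delta\supn{f''} .
\end{equation}

\emph{A bound for polynomials.} Let $P\in\Pi_j$ with $1\le j\le m$. Its projected gradient involves only the vectors $VT^ke_1$ with $k<j$, so it is unchanged if the run is truncated to $j$ steps. The truncated run is $\delta$-accurate, with Ritz values in $\I$ by interlacing. For this run and $f=P$, Lemma~\ref{lem:poly} gives $\supn H\le\sqrt j\,\delta\supn{P''}/2$. The first equality of Lemma~\ref{lem:iter} then yields
\begin{equation}\label{eq:polygrad}
 \err(P)\le(1+\sqrt j)\supn H\le j\delta\supn{P''} .
\end{equation}

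\emph{Proof of \eqref{eq:mainA}.} Put $\ell=m^{5/2}\delta$ and extend $f'$ by constants outside $\I$. Let $f_\ell$ be an antiderivative of $(2\ell)^{-1}\int_{x-\ell}^{x+\ell}f'$. Then $f_\ell\in C^2$ and
\[
 \supn{f'-f_\ell'}\le\omega(\ell),\qquad
 \supn{f_\ell''}\le\omega(\ell)/\ell,\qquad
 \cD_{m-1}(f_\ell)\le\cD_{m-1}(f)+\omega(\ell).
\]
By \eqref{eq:frob}, $\err(f-f_\ell)\le(1+m)\omega(\ell)$. Adding \eqref{eq:basic} for $f_\ell$ gives $\err(f)\le8\cD_{m-1}(f)+(9+588m)\omega(\ell)$.

\emph{Proof of \eqref{eq:mainB}.} Choose $P\in\Pi_m$ so that $P''$ is the best approximation to $f''$ in $\Pi_{m-2}$. Then $\cD_{m-1}(f-P)=\cD_{m-1}(f)$ and $\supn{P''}\le\supn{f''}+\cE_{m-2}(f'')$. Add \eqref{eq:basic} for $f-P$ and \eqref{eq:polygrad} for $P$.

\emph{Proof of \eqref{eq:mainC}.} The Chebyshev polynomials $C_j$ of $\I$ satisfy $\supn{C_j'}=j^2/d$ and $\supn{C_j''}\le j^4/(3d^2)$. Hence $f=\sum_j\gamma_jC_j$ converges in $C^2$. Apply \eqref{eq:polygrad} to each term with $1\le j\le m$, and \eqref{eq:basic} to the tail. The terms with $j\le1$ contribute nothing, so
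\[
 \err(f)\le8\cD_{m-1}(f)+\frac{\delta}{3d^2}
 \Bigl(\sum_{2\le j\le m}j^5|\gamma_j|+587m^{7/2}\sum_{j>m}j^4|\gamma_j|\Bigr).
\]
This is at most the right-hand side of \eqref{eq:mainC}.
\end{proof}

\subsection{The lower bound}

We combine two classical tools: an extremal measure on an alternation set, as in \cite{greenbaum79}, and a resisting oracle \cite{nemirovsky}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $D=\cD_k(f)>0$, and let $y$ attain the maximum that defines it. Let $p_*\in\Pi_k$ be the best approximation to $h=f[\cdot,y]$. By the alternation theorem, $h-p_*$ takes the values $\pm D$ with alternating signs at points $x_0<\dots<x_{k+1}$ of $\I$.

Let $\nu$ be the probability measure on these points with weights proportional to $\prod_{j\ne i}|x_i-x_j|^{-1}$. Divided differences of order $k+1$ annihilate $\Pi_k$, so $h-p_*$ is orthogonal to $\Pi_k$ in $L^2(\nu)$. Thus $\min_{p\in\Pi_k}\int(h-p)^2d\nu=D^2$.

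Let $\mu$ be the average of $\nu$ and the unit mass at $y$. It has $n_0\in\{k+2,k+3\}$ atoms. Let $J$ be the $n_0\times n_0$ Jacobi matrix whose spectral measure at $e_1$ is $\mu$, and put $\Gamma_J=L_f(J,e_1e_1^\top)$. Let $P$ project onto the first $k+1$ coordinates. Its range is $\{p(J)e_1:p\in\Pi_k\}$. A unit eigenvector $q$ of $J$ for $y$ satisfies $\Gamma_Jq=(e_1^\top q)h(J)e_1$ and $(e_1^\top q)^2\ge1/2$. Therefore
\begin{equation}\label{eq:hidden}
 \|(I-P)\Gamma_J\|_F^2\ge\frac12\min_{p\in\Pi_k}\int(h-p)^2d\mu\ge\frac{D^2}4 .
\end{equation}

We take $A=aI+W(J-aI)W^\top$, where $W=[w_1,\dots,w_{n_0}]$ has orthonormal columns and $w_1=u$. Its spectrum lies in $\I$, and $\Gamma=W\Gamma_JW^\top$. The columns are chosen as the algorithm runs. On receiving the $j$th query $z_j$, choose $w_{j+1}$ orthogonal to $w_1,\dots,w_j,z_1,\dots,z_j$. All later columns will also be orthogonal to $z_j$, so the answer is
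\[
 Az_j=az_j+\sum_{i\le j}(w_i^\top z_j)\,W(J-aI)e_i .
\]
Since $J$ is tridiagonal, this involves only $w_1,\dots,w_{j+1}$.

After $k$ queries, at most two columns remain. The orthogonal complement of the queries and the chosen columns has dimension at least $n-2k-1\ge4$. We can therefore complete $W$ in two ways, using mutually orthogonal subspaces of this complement. The algorithm receives the same answers for both matrices and returns the same output. Their gradients satisfy
\[
 \|\Gamma'-\Gamma''\|_F^2
 =4\|(I-P)\Gamma_JP\|_F^2+2\|(I-P)\Gamma_J(I-P)\|_F^2\ge\frac{D^2}2
\]
by \eqref{eq:hidden}. The output is at distance at least $D/(2\sqrt2)$ from one of them.
\end{proof}

\subsection{The discrepancy bounds and the corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Let $(\vartheta_j,q_j)$ be orthonormal eigenpairs of $T_*$, and put $h_j=f[\cdot,\vartheta_j]$. Then
\[
 e_m^\top G_*q_j=(e_1^\top q_j)\,e_m^\top h_j(T_*)e_1 .
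\]
Since $e_m^\top p(T_*)e_1=0$ for $p\in\Pi_{m-2}$, we have $|e_m^\top h_j(T_*)e_1|\le\cE_{m-2}(h_j)$. Summing squares gives $\|G_*e_m\|\le\cD_{m-2}(f)$. The identity in \eqref{eq:source} now yields
\[
 |\gex-g_*|\le2\|\xi_m\|\,\cD_{m-2}(f).
\]
The difference $\gex-g_*$ is linear in $f$ and vanishes on $\Pi_m$ by \eqref{eq:source}. We may therefore replace $f$ by $f-p$ on the right, for any $p\in\Pi_m$. Together with $\cD_{m-2}(f-p)\le\supn{f'-p'}$, this proves \eqref{eq:discA}.

For \eqref{eq:discB}, choose $p\in\Pi_{2m-1}$ with $\supn{f'-p'}=\cE_{2m-2}(f')$. Exact Lanczos quadrature is a Gauss rule \cite{golub}, so $e_1^\top p(T_*)e_1=u^\top p(A)u$ for all nearby $\theta$. Hence $\gex-\gtr$ is unchanged when $f$ is replaced by $f-p$. For that function, \eqref{eq:source} bounds $|\gex-g_*|$ by $2\|\xi_m\|\cE_{2m-2}(f')$, and \eqref{eq:frob} bounds each of $|g_*|$ and $|\gtr|$ by $\|E\|_F\cE_{2m-2}(f')$. Thus
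\[
 |\gex-\gtr|\le2\bigl(\|\xi_m\|+\|E\|_F\bigr)\cE_{2m-2}(f').
\]
Adding $|\gtr-\gap|\le B_m\|E\|_F$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fp}]
Put $c_j=\|\tilde v_j\|\ge1/2$, $v_j=\tilde v_j/c_j$, and $r=\beta_m\tilde v_{m+1}/c_m$. Let $\tilde f_j$ be the recurrence residual in \eqref{eq:paige}. Then \eqref{eq:rec} holds with
\[
 c_jFe_j=\tilde f_j+\beta_{j-1}(c_{j-1}-c_j)v_{j-1}+\beta_j(c_{j+1}-c_j)v_{j+1},
\]
where the middle term is omitted for $j=1$ and the last for $j=m$. For $j<m$ we have $|\beta_j|\le\|T\|_2\le2\|A\|_2$. Hence $\|Fe_j\|\le18\varepsilon\|A\|_2$. The quantities in \eqref{eq:loc} are at most $4\varepsilon\|A\|_2$. So $(V,T)$ is a $\delta$-accurate run started at $v_1$, and $\|v_1-u\|\le2\varepsilon$.

Since $|c_ic_j-1|\le3\varepsilon$ and $\|V\|_2^2\le m$, \eqref{eq:frob} gives
\[
 \|\widetilde VG\widetilde V^\top-VGV^\top\|_F\le3m\varepsilon\supn{f'},\qquad
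 \|L_f(A,v_1v_1^\top-uu^\top)\|_F\le4\varepsilon\supn{f'} .
\]
This proves the first claim. For $f=C_j$, only the first $\min(j,m)$ columns of $V$ enter, so the two errors total at most $7j\varepsilon\supn{C_j'}=7\varepsilon j^3/d$. Summing over the Chebyshev series proves the second claim.

Finally, the increasing affine map of $\I$ onto $\I_0$ moves each point by at most $\rho$. By \eqref{eq:dd}, applying it to both arguments changes $f[x,y]$ by at most $\omega(\rho)$. Hence $\cD_{m-1}(f;\I)\le\cD_{m-1}(f;\I_0)+\omega(\rho)$. The last claim follows from \eqref{eq:mainA} and $\omega(18\rho)\le18\,\omega(\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:op}]
Let $P_k$ be the orthogonal projector onto $\operatorname{span}\{u,\dots,A^{k-1}u\}$. For orthonormal eigenpairs $(\lambda_i,q_i)$ of $A$, we have $\Gamma q_i=(q_i^\top u)h_i(A)u$ with $h_i=f[\cdot,\lambda_i]$. Hence $\|(I-P_k)\Gamma\|_F\le\cD_{k-1}(f)$, and $P_k\Gamma=\Gamma$ for $k\ge n$.

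Let $P$ be the orthogonal projector onto the sum of the ranges of $P_m$ and $V$. Then
\[
 \Gamma-\widehat\Gamma=P(\Gamma-\widehat\Gamma)+\sum_{j\ge0}(I-P)(P_{2^{j+1}m}-P_{2^jm})\Gamma .
\]
The first term has rank at most $2m$ and Frobenius norm at most $B_m$. The $j$th summand has rank at most $2^jm$ and Frobenius norm at most $\cD_{2^jm-1}(f)$. Apply $|\tr(ME)|\le\sqrt{\operatorname{rank}M}\,\|M\|_F\|E\|_2$ to each.
\end{proof}

\subsection{Example: the matrix logarithm}\label{app:log}

Let $f=\log$ and $0<a<b$. For $s\ge0$, define $\tau>0$ by $a+s=d(\cosh\tau-1)$. Chebyshev's formula for a simple pole \cite{meinardus} reads
\[
 \cE_k\Bigl(\frac1{x+s}\Bigr)=\frac{e^{-k\tau}}{d\sinh^2\tau}.
\]
The value $\tau_0$ at $s=0$ satisfies $e^{\tau_0}=\varrho$ and $\sinh\tau_0/(\cosh\tau_0-1)=\sqrt\kappa$. Taking $s=0$ gives the second statement in \eqref{eq:log}.

For the first, use $f[x,y]=\int_0^\infty(x+s)^{-1}(y+s)^{-1}ds$ and $y\ge a$. For $k\ge1$,
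\[
 \cD_k(f)\le\int_0^\infty\cE_k\Bigl(\frac1{x+s}\Bigr)\frac{ds}{a+s}
 =\frac1d\int_{\tau_0}^\infty\frac{e^{-k\tau}\,d\tau}{\sinh\tau\,(\cosh\tau-1)}
 \le\frac{\sqrt\kappa}{k}\,\cE_k(f').
\]

\end{document}
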